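# An integer S-lemma for scalar QCQP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the hidden convexity of scalar QCQP problems, whose Hessians are multiples of the identity, survives when the variables are integer. For $m$ constraints and $n\ge m+5$ variables, we prove that the values of the objective and the constraints at any real point are attained at an integer point, up to an additive error independent of the point and of the right-hand sides. This yields an integer S-lemma, approximate KKT conditions, and additive bounds for the SDP and SOCP relaxations. For rational data, a bounded error is guaranteed exactly when $n\ge m+3$.

## 1. Introduction

This paper studies the global minima of scalar quadratically constrained quadratic programs in integer variables:

$$
\begin{aligned}
&\text{Minimize}_{z\in\mathbb Z^n}\ \ f_0(z)\quad\text{s.t.}\quad f_k(z)\le0,\ \ k=1,\dots,m,\\
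&f_k(x):=a_k\|x\|^2+2b_k^Tx+c_k,\ \ k=0,\dots,m.
\end{aligned}\tag{IS-QCQP}
$$

Here $m\ge1$, $a_k,c_k\in\mathbb R$ and $b_k\in\mathbb R^n$. We exclude linear programs.

**Assumption 1.** There is an index $j$ with $a_j\ne0$.

Fix such an index and put
$$p:=-b_j/a_j,\qquad \tilde b_k:=b_k+a_kp,\qquad \kappa_k:=|a_k|+2\|\tilde b_k\|.$$
These quantities do not involve the constants $c_k$. With $f:=(f_0,\dots,f_m)$, define
$$\Omega_{\mathbb R}:=f(\mathbb R^n)+\operatorname{int}\mathbb R^{m+1}_+,\qquad \Omega_{\mathbb Z}:=f(\mathbb Z^n)+\operatorname{int}\mathbb R^{m+1}_+ .$$

Bednarczuk and Bruccola [3] show that $\Omega_{\mathbb R}$ is convex when $n\ge m+2$. They deduce an S-lemma, global KKT conditions and the exactness of the convex relaxations. Their proof moves a point orthogonally to all the $b_k$ until it reaches a prescribed sphere. Our question is whether such a move can be made to end at a lattice point. Rounding $x$ to the nearest lattice point does not suffice, because it can change $f_k$ by an amount of order $|a_k|\,\|x-p\|$.

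**Definition 1.** $\Omega_{\mathbb Z}$ is *almost convex* if $\operatorname{conv}\Omega_{\mathbb Z}+\delta\subset\Omega_{\mathbb Z}$ for some $\delta\in\mathbb R^{m+1}_+$.

Our main results are the following.

- **Real data (Theorem 12).** If $n\ge m+5$, then for every $x\in\mathbb R^n$ there is $z\in\mathbb Z^n$ with
$$|f_k(z)-f_k(x)|\le C_n\kappa_k,\qquad k=0,\dots,m,$$
where $C_n$ depends only on $n$. In particular $\Omega_{\mathbb Z}$ is almost convex.
- **Rational data (Theorem 15).** $\Omega_{\mathbb Z}$ is almost convex for all rational $a_k,b_k$ if and only if $n\ge m+3$.

**Remark 1.** For real data and $n=m+4$ we obtain an error $O((1+\|x-p\|)^\varepsilon)$ for every $\varepsilon>0$. We do not decide whether the error is bounded for irrational data when $n\in\{m+3,m+4\}$.

In real variables, the convexity of the joint range goes back to Beck [1, 2]; see also [17]. In integer variables, bounds independent of the right-hand sides are classical for linear programs [8]. Paper [9] studies proximity for concave quadratic objectives, paper [13] studies integrality gaps of convex programs, and paper [15] applies SDP to integer convex quadratic minimization. We know of no earlier bound of the above kind for nonconvex quadratic constraints.

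The closest results are number theoretic. Gaps between the values of one positive definite form, with no linear side conditions, were bounded by Bentkus and Götze [4] in at least nine variables and by Götze [11] in at least five; see also [7]. Sardari [16] finds lattice points in caps of diameter $R^{1/2+\varepsilon}$ on spheres $\|z\|^2=R^2\in\mathbb Z$ with $n\ge5$. This corresponds to a single linear condition, in the normal direction. Upper bounds for lattice points in intersections of spherical bands are studied in [12, 18]. We need existence, in any number of bands of bounded width and arbitrary orientation.

Our proof takes from [7] the reduction to lattices in $\mathbb R^{2n}$. It also uses the recursion of Eskin, Margulis and Mozes [10] and a version of the multiplicative inequality of [4]. In the presence of linear conditions the recursion loses a factor $R^\varepsilon$. Theorem 11 removes this loss.

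Section 2 collects the tools. Section 3 derives the S-lemma and the KKT conditions from a rounding assumption, which Section 4 proves for $n\ge m+5$. Section 5 treats the relaxations, and Section 6 treats rational data.

## 2. Preliminaries

Vector inequalities are componentwise. We write $x_W$ for the orthogonal projection of $x$ onto a subspace $W$, and $e(s):=\exp(2\pi is)$. The notation $A\ll B$ means $|A|\le CB$, and $A\asymp B$ means $A\ll B\ll A$. Implied constants depend only on $n$ and on the exponents $q,\varepsilon$ when these occur.

**Theorem 1** ([3], Theorem 6). *If $\Omega_{\mathbb R}$ is convex and the system $f(x)<0$ has no real solution, then there is $\gamma\in\mathbb R^{m+1}_+\setminus\{0\}$ with $\gamma^Tf\ge0$ on $\mathbb R^n$.*

Expanding at $p$ gives
$$f_k(x)=a_k\|x-p\|^2+2\tilde b_k^T(x-p)+f_k(p).\tag{2.1}$$
Since $\tilde b_j=0$, the space $W_f:=\operatorname{span}\{\tilde b_k\}$ has dimension at most $m$.

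**Theorem 2** (cf. [1]). *If $n>m$, then $f(\mathbb R^n)$ is convex.*

Indeed, $f$ is an affine function of $(\|x-p\|^2,(x-p)_{W_f})$, which ranges over the convex set $\{(s,y):s\ge\|y\|^2\}$.

For a lattice $\Lambda\subset\mathbb R^{2n}$, let $H_j(\Lambda)$ be the maximum of $1/\det\Delta$ over its primitive subgroups $\Delta$ of rank $j$. Here $\det\Delta$ is the covolume of $\Delta$ in its span, and $H_0:=1$. Put $H:=\max_jH_j$.

**Theorem 3.** *For every lattice $\Lambda\subset\mathbb R^{2n}$:*

*(i) $H(\Lambda)\asymp\#\{v\in\Lambda:\|v\|\le1/10\}\asymp\sum_{v\in\Lambda}(1+\|v\|)^{-2n-1}$.*

*(ii) If $\Delta,\Delta'$ are primitive and $\Delta''=\Lambda\cap\operatorname{span}(\Delta,\Delta')$, then $\det(\Delta\cap\Delta')\det\Delta''\le\det\Delta\,\det\Delta'$.*

Part (i) is a standard consequence of Minkowski's second theorem: each quantity is comparable to $\prod_i\max(1,1/\lambda_i)$, where the $\lambda_i$ are the successive minima. Part (ii) is [10, Lemma 5.6].

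**Theorem 4** (Double large sieve; [5], Lemma 2.4). *Let $(x_i),(y_j)$ be finite families in $\mathbb R^d$ with $\|x_i\|_\infty\le A$ and $\|y_j\|_\infty\le B$. Then*
$$\Big|\sum_{i,j}e(x_i^Ty_j)\Big|^2\le C_d(1+AB)^d\,N_xN_y,$$
*where $N_x$ counts the pairs $(i,i')$ with $\|x_i-x_{i'}\|_\infty\le1/B$, and $N_y$ counts the pairs $(j,j')$ with $\|y_j-y_{j'}\|_\infty\le1/A$.*

## 3. Global minima characterization under a rounding assumption

In this section we fix $\delta\in\mathbb R^{m+1}_+$ and assume the following.

**Assumption 2.** The set $f(\mathbb R^n)$ is convex, and for every $x\in\mathbb R^n$ there is $z\in\mathbb Z^n$ with $f(z)\le f(x)+\delta$.

The assumption is unaffected by changes of the $c_k$. It implies that $\Omega_{\mathbb R}$ is convex and that $\Omega_{\mathbb R}+\delta\subset\Omega_{\mathbb Z}\subset\Omega_{\mathbb R}$. Hence $\Omega_{\mathbb Z}$ is almost convex.

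**Theorem 5** (Integer S-lemma). *Under Assumption 2, at least one of the following holds:*

*(i) there is $z\in\mathbb Z^n$ with $f(z)<0$;*

*(ii) there is $\gamma\in\mathbb R^{m+1}_+\setminus\{0\}$ with $\gamma^T(f(x)+\delta)\ge0$ for all $x\in\mathbb R^n$.*

*Proof.* If (i) fails, then $f(x)+\delta<0$ has no real solution. Apply Theorem 1 to $f+\delta$. ∎

For $\gamma\in\mathbb R^m_+$ put
$$\mathcal L:=f_0+\sum_{k=1}^m\gamma_kf_k,\qquad a(\gamma):=a_0+\sum_{k=1}^m\gamma_ka_k,\qquad\delta(\gamma):=\delta_0+\sum_{k=1}^m\gamma_k\delta_k.$$

**Theorem 6.** *Let Assumption 2 hold, and let $x_0\in\mathbb R^n$ satisfy $f_k(x_0)<-\delta_k$ for $k=1,\dots,m$. If $z^*$ is a global minimizer of (IS-QCQP), then there are $\gamma\in\mathbb R^m_+$ and $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2\le\delta(\gamma)$ and*
$$
\text{(i) }\|\nabla\mathcal L(z^*)\|^2\le4a(\gamma)\tau_1,\qquad
\text{(ii) }\sum_{k=1}^m\gamma_k|f_k(z^*)|\le\tau_2,\qquad
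\text{(iii) }a(\gamma)\ge0.\tag{KKT}
$$
*Conversely, a feasible $z^*$ satisfying these conditions is optimal up to $\delta(\gamma)$, even among real feasible points.*

*Proof.* Apply Theorem 5 to $f_0-f_0(z^*),f_1,\dots,f_m$. Alternative (i) is impossible. Evaluating (ii) at $x_0$ shows that $\gamma_0>0$, so we may take $\gamma_0=1$. Then $\inf\mathcal L\ge f_0(z^*)-\delta(\gamma)$.

Since $\mathcal L$ is bounded below, $a(\gamma)\ge0$ and $\|\nabla\mathcal L\|^2=4a(\gamma)(\mathcal L-\inf\mathcal L)$. So (KKT) holds with $\tau_1=\mathcal L(z^*)-\inf\mathcal L$ and $\tau_2=f_0(z^*)-\mathcal L(z^*)$.

Conversely, (i) and (iii) give $\inf\mathcal L\ge\mathcal L(z^*)-\tau_1$. Every feasible $x$ therefore satisfies $f_0(x)\ge\mathcal L(x)\ge f_0(z^*)-\tau_1-\tau_2$. ∎

## 4. Global minima characterization for (IS-QCQP)

By (2.1), Assumption 2 reduces to the following rounding theorem.

**Theorem 7.** *Let $W\subset\mathbb R^n$ be a subspace of codimension $d$, let $p,x\in\mathbb R^n$, and let $R=\|x-p\|$. If $d\ge5$, there is $z\in\mathbb Z^n$ with*
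$$\|(z-x)_W\|\le C_n,\qquad\big|\,\|z-p\|^2-R^2\big|\le C_n.\tag{4.1}$$
*If $d=4$, the same holds for every $\varepsilon\in(0,1]$ with $C_{n,\varepsilon}(1+R)^\varepsilon$ in place of $C_n$.*

The proof occupies Subsections 4.1–4.3. Throughout, $K:=W^\perp$, $d\ge4$ and $\rho\ge1$.

### 4.1. Exponential sums over a slab

Define linear maps of $\mathbb R^n\times\mathbb R^n$ by
$$D_\rho(h,l):=(\rho^{-1}h_K+h_W,\ \rho\,l_K+l_W),\qquad U_\alpha(h,l):=(h,\ l-\alpha h_K).$$
They satisfy
$$D_tU_\beta D_\sigma U_\alpha=D_{t\sigma}U_{\alpha+\beta/\sigma^2}.\tag{4.2}$$
Put
$$\psi_\rho(\alpha):=\rho^{-d}H(D_\rho U_\alpha\mathbb Z^{2n}).$$
For $t\ge1$, the map $D_t$ multiplies every covolume by at least $t^{-d}$. Together with (4.2), this gives, for $1\le\sigma\le\rho$,
$$\psi_\rho\le\psi_\sigma,\qquad\psi_\sigma(\alpha)\asymp\psi_\sigma(\alpha')\ \text{ if }|\alpha-\alpha'|\le\sigma^{-2}.\tag{4.3}$$
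Since $\psi_1(0)=1$, we have $\psi_\rho\ll1$ on $[-1,1]$. The subgroup $\mathbb Z^n\times\{0\}$ shows that $\psi_\rho(0)=1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. For $y\in W$ let
$$w_y(u):=\chi(\|u_K\|^2/\rho^2)\,\chi(\|u_W-y\|^2).$$

**Theorem 8.** *For $|\alpha|\le1$,*
$$\sum_{u\in\mathbb Z^n-p}w_y(u)\,e(\alpha\|u\|^2/2)\ll\rho^d\psi_\rho(\alpha)^{1/2}.$$

*Proof.* The squared modulus of the sum is at most
$$\sum_{h\in\mathbb Z^n}\Big|\sum_{u}w_y(u+h)w_y(u)e(\alpha h^Tu)\Big|.$$
Only those $h$ with $\|h_K\|\le5\rho$ and $\|h_W\|\le5$ contribute. In the variables $(u_K/\rho,u_W-y)$, the weight in the inner sum has uniformly bounded support and derivatives. By Poisson summation, the inner sum is
$$\ll\rho^d\sum_{l\in\mathbb Z^n}\big(1+\rho\|(l-\alpha h)_K\|+\|(l-\alpha h)_W\|\big)^{-2n-1}
\ll\rho^d\sum_{l\in\mathbb Z^n}\big(1+\|D_\rho U_\alpha(h,l)\|\big)^{-2n-1}.$$
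Sum over $h$ and use Theorem 3(i). ∎

The next inequality shows that two points where $\psi_\rho$ is large are either very close or far apart.

**Theorem 9.** *If $\alpha,\alpha'\in[-1,1]$ and $\beta:=|\alpha-\alpha'|>0$, then*
$$\psi_\rho(\alpha)\psi_\rho(\alpha')\ll\Big(\beta+\frac1{\beta\rho^2}\Big)^d.$$

*Proof.* Since $\psi_\rho\ll1$, we may assume $\beta\rho^2\ge1$. Let $X$ be the set of $h\in\mathbb Z^n$ such that $\|D_\rho U_\alpha(h,l)\|\le1/10$ for some $l\in\mathbb Z^n$. This $l$ is unique, so $\#X\asymp\rho^d\psi_\rho(\alpha)$. Define $X'$ from $\alpha'$ in the same way.

For $h\in X$ and $h'\in X'$, the integer $l^Th'-h^Tl'$ equals
$$(\alpha-\alpha')h_K^Th'_K+(l_K-\alpha h_K)^Th'_K-h_K^T(l'_K-\alpha'h'_K)+l_W^Th'_W-h_W^Tl'_W.$$
Each of the last four terms has modulus at most $1/100$. Hence $\operatorname{Re}e(\beta h_K^Th'_K)\ge1/2$.

Apply Theorem 4 to the families $(\beta h_K)$ and $(h'_K)$, in orthonormal coordinates of $K$, with $A=\beta\rho$ and $B=\rho$. In both pair counts, the $K$-components of the two lattice points differ by $O(1/(\beta\rho))$, and their $W$-components are bounded. Each point therefore has $O((1+1/(\beta\rho))^d)$ partners. It follows that
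$$\#X\,\#X'\ll(\beta\rho^2)^d\Big(1+\frac1{\beta\rho}\Big)^{2d}\ll\rho^{2d}\Big(\beta+\frac1{\beta\rho^2}\Big)^d.\qquad∎$$

Taking $\alpha'=0$ gives
$$\psi_\rho(\alpha)\ll\big(|\alpha|+1/(|\alpha|\rho^2)\big)^d,\qquad0<|\alpha|\le1.\tag{4.4}$$

### 4.2. Mean values

**Theorem 10.** *For $q\ge2/d$, $\varepsilon>0$, $1\le\sigma\le\rho$ and $\alpha_0\in\mathbb R$,*
$$\rho^2\int_{|\alpha-\alpha_0|\le\sigma^{-2}}\psi_\rho(\alpha)^q\,d\alpha\ll(\rho/\sigma)^\varepsilon\,\psi_\sigma(\alpha_0)^q.$$

*Proof.* Let $\mathbb E$ denote the average over $\beta\in[-2,2]$.

*Step 1.* We show that for $t\ge1$ and $0\ne v\in\bigwedge^j\mathbb R^{2n}$,
$$\mathbb E\,\|D_tU_\beta v\|^{-q}\le C_0\,t^{qd-2}\|v\|^{-q},\qquad C_0=C_0(n,q).\tag{4.5}$$

The maps $D_t,U_\beta$ come from the action of $SL_2(\mathbb R)$ on $d$ copies of $\mathbb R^2$ plus a trivial module. Up to isometry, this action depends only on $n$ and $d$. All weights of $\bigwedge^j\mathbb R^{2n}$ are at most $d$. Its irreducible summands are therefore spaces of polynomials $P$ of degree at most $\nu$, with $\nu\le d$, on which
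$$(D_tU_\beta P)(s)=t^\nu P(\beta+s/t^2).$$
It suffices to treat the largest component of $v$. The case $\nu=0$ is clear, since $qd\ge2$.

For $\nu\ge1$, rescale so that $P=\prod_{i=1}^\nu(l_i-h_is)$, with complex coefficients and $|l_i|+|h_i|=1$. In bounded degree, the norm of a product of polynomials is comparable to the product of the norms. Thus $\|P\|\asymp1$ and
$$\|D_tU_\beta P\|\asymp\prod_i\big(t|l_i-h_i\beta|+|h_i|/t\big)\gg\prod_i\big(t|\beta-\beta_i|+1/t\big).$$
Here $\beta_i=\operatorname{Re}(l_i/h_i)$ if $|h_i|>1/4$. Otherwise $|l_i-h_i\beta|\ge1/4$, and we take $\beta_i=0$. Hölder's inequality and the bound $\xi^{-q\nu}\le1+\xi^{-qd}$ give
$$\mathbb E\,\|D_tU_\beta P\|^{-q}\ll1+\int_{\mathbb R}(t|\beta|+1/t)^{-qd}d\beta\ll t^{qd-2}.$$

*Step 2.* Following [10], fix $t_0\ge2$ with $t_0^\varepsilon\ge C_0+1$, and write $g_\beta=D_{t_0}U_\beta$. Let $M$ bound the norms of $g_\beta^{\pm1}$, $|\beta|\le2$, on all exterior powers. Choose $\eta\in(0,1)$ with $2n(M^2\eta)^q\le1$, and set
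$$G(\Lambda):=\sum_{j=0}^{2n}\big(\eta^{j(2n-j)}H_j(\Lambda)\big)^q\asymp H(\Lambda)^q.$$
Let $\Delta$ attain $H_j(\Lambda)$. There are two cases.

- Every other primitive subgroup of rank $j$ has covolume greater than $M^2\det\Delta$. This includes $j=0$ and $j=2n$. Then $H_j(g_\beta\Lambda)=1/\det(g_\beta\Delta)$ for all $|\beta|\le2$, and (4.5) applies.
- Some other primitive subgroup of rank $j$ has covolume at most $M^2\det\Delta$. Then Theorem 3(ii) gives $H_j(\Lambda)^2\le M^2H_{j-i}(\Lambda)H_{j+i}(\Lambda)$ for some $i\ge1$. Also $H_j(g_\beta\Lambda)\le MH_j(\Lambda)$. The exponent $j(2n-j)$ exceeds the average of its values at $j\pm i$ by $i^2$. Hence the $j$-th term of $G(g_\beta\Lambda)$ is at most $(M^2\eta)^qG(\Lambda)$.

Summing over $j$, we get, for every lattice $\Lambda$,
$$\mathbb E\,G(g_\beta\Lambda)\le(C_0t_0^{qd-2}+1)\,G(\Lambda)\le t_0^{qd-2+\varepsilon}G(\Lambda).$$

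*Step 3.* Iterate this inequality with independent $\beta_1,\dots,\beta_N$. By (4.2), $g_{\beta_N}\cdots g_{\beta_1}=D_{t_0^N}U_\beta$ with $\beta=\sum_i\beta_it_0^{-2(i-1)}$. The terms with $i\ge2$ sum to at most $2/3$ in modulus, so $\beta$ has density $1/4$ on $[-1,1]$. Therefore
$$\int_{-1}^1H(D_tU_\beta\Lambda)^q\,d\beta\ll t^{qd-2+\varepsilon}H(\Lambda)^q$$
for $t=t_0^N$, and hence for all $t\ge1$. Take $t=\rho/\sigma$ and $\Lambda=D_\sigma U_{\alpha_0}\mathbb Z^{2n}$, and use (4.2). ∎

The factor $(\rho/\sigma)^\varepsilon$ would lead to an unbounded rounding error. We remove it by using Theorem 10 only on the first and the last scales. Theorem 9 controls the scales in between.

**Theorem 11.** *(a) For $q>2/d$ and $0<\lambda\le1$, the set $E=\{\alpha\in[-1,1]:\psi_\rho(\alpha)\ge\lambda\}$ has measure $|E|\ll\rho^{-2}\lambda^{-q}$.*

*(b) Let $T\ge2$. Put $\theta=1/T$ if $d\ge5$, and $\theta=\rho^{-\varepsilon}/T$ if $d=4$. Then*
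$$\int_{T\rho^{-2}\le|\alpha|\le\theta}\psi_\rho(\alpha)^{1/2}d\alpha\ll\rho^{-2}T^{-1/4}.$$

*Proof.* (a) By Theorem 9, there is $\sigma\ge1$ with $\sigma\asymp\lambda^{-1/d}$ such that any $\alpha,\alpha'\in E$ satisfy
$$|\alpha-\alpha'|>2\sigma^{-2}\quad\text{or}\quad|\alpha-\alpha'|\le(\rho/\sigma)^{-2}.$$
It suffices to prove $\rho^2\lambda^{2/d}|E|\ll\sigma^{2\varepsilon}$ for every $\varepsilon>0$. If $\rho\le\sigma^2$, this follows from Theorem 10 on $[-1,1]$.

If $\rho>\sigma^2$, choose a maximal family $(\alpha_i)$ in $E$ with mutual distances greater than $2\sigma^{-2}$. The intervals of radius $(\rho/\sigma)^{-2}$ about the $\alpha_i$ then cover $E$. Hence
$$
\rho^2\lambda^{2/d}|E|\ll\sigma^\varepsilon\sum_i\psi_{\rho/\sigma}(\alpha_i)^{2/d}
\le\sigma^\varepsilon\sum_i\psi_\sigma(\alpha_i)^{2/d}
\ll\sigma^{2+\varepsilon}\int_{-1}^1\psi_\sigma^{2/d}\,d\alpha\ll\sigma^{2\varepsilon}.
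$$
The first and last steps use Theorem 10. The middle steps use (4.3), the inequality $\rho/\sigma\ge\sigma$, and the disjointness of the intervals of radius $\sigma^{-2}$ about the $\alpha_i$.

(b) Let $d\ge5$. By (4.4), $\psi_\rho\ll T^{-5}$ on the range of integration. Apply (a) with $q=9/20$ and sum over the dyadic levels $\lambda\ll T^{-5}$. The integral is $\ll\rho^{-2}\sum_\lambda\lambda^{1/20}\ll\rho^{-2}T^{-1/4}$.

Let $d=4$. For $|\alpha|\le1/\rho$, (4.4) gives $\psi_\rho^{1/2}\ll(\rho^2|\alpha|)^{-2}$, which contributes $O(\rho^{-2}/T)$. Cover the remaining range by the pieces $1/\sigma\le|\alpha|\le2/\sigma$, where $\sigma=2^{-i}\rho\ge1/\theta$ and $i\ge0$. On such a piece, (4.4) gives $\psi_\sigma\ll\sigma^{-4}$. The piece is covered by $O(\sigma)$ intervals of length $\sigma^{-2}$, so by Theorem 10 it contributes $O(\rho^{-2+\varepsilon}/\sigma)$. The total is $O(\rho^{-2+\varepsilon}\theta)=O(\rho^{-2}/T)$. ∎

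### 4.3. Proof of Theorem 7

Let $T\ge3$ be a constant to be chosen last, and let $L=T^3$. No implied constant below depends on $T$. If $R\le4L$, a lattice point nearest to $x$ suffices, so assume $R>4L$.

We first move the slab slightly towards the centre. Put
$$y:=(1-2L/R)(x-p)_W,\qquad\rho^2:=R^2-\|y\|^2.$$
Then $\|y\|\le R-2L$, so $2LR\le\rho^2\le R^2$, and in particular $\rho\ge L$. If $v\in W$ and $\|v-y\|\le L$, both ratios $(R\pm\|v\|)/(R\pm\|y\|)$ lie in $[1/2,3/2]$. Thus
$$s_v:=(R^2-\|v\|^2)/\rho^2\in[1/4,9/4].\tag{4.6}$$

Define
$$w(u):=\int_{y'\in W,\ \|y'-y\|\le L-3}w_{y'}(u)\,dy'=\chi(\|u_K\|^2/\rho^2)\,\omega(u_W),$$
with $\omega=1$ if $W=\{0\}$. The function $\omega\ge0$ and its gradient are bounded, and $\int_W\omega\asymp L^{n-d}$. It vanishes for $\|v-y\|\ge L$ and is constant for $\|v-y\|\le L-6$. Put $V:=L^{n-d}\rho^d$ and
$$S(\alpha):=\sum_{u\in\mathbb Z^n-p}w(u)\,e\big(\alpha(\|u\|^2-R^2)/2\big).$$
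Let $I(\alpha)$ be the corresponding integral over $\mathbb R^n$. We have
$$
\begin{aligned}
S(\alpha)&\ll V\psi_\rho(\alpha)^{1/2}&&(|\alpha|\le1),\\
I(\alpha)&\ll V(\rho^2|\alpha|)^{-d/2}&&(\alpha\ne0),\\
S(\alpha)-I(\alpha)&\ll VT/L&&(|\alpha|\le T\rho^{-2}).
\end{aligned}\tag{4.7}
$$
The first bound is Theorem 8 integrated over $y'$. The second is the standard bound for a Gaussian oscillatory integral on $K$.

For the third, compare each term with the integral over the unit cube around it. Near the support of $w$ we have $\|u\|\ll R$, so the phase has gradient $\ll TR/\rho^2\ll T/L$. The first factor of $w$ has gradient $\ll1/\rho\le1/L$. The cubes on which $\omega$ is not constant and $w\not\equiv0$ have total volume $O(V/L)$.

Now fix a real Schwartz function $g\ne0$ whose Fourier transform is supported in $[-1/2,1/2]$. For a large constant $A$, the function $\varphi(s)=(A^2-s^2)g(s)^2$ has positive integral, and we scale $g$ so that $\int\varphi=1$. Then $\varphi\le0$ outside $[-A,A]$, and $\widehat\varphi$ is bounded and supported in $[-1,1]$. With $\theta$ as in Theorem 11, let
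$$\Sigma:=\theta\sum_{u\in\mathbb Z^n-p}w(u)\,\varphi\big(\theta(\|u\|^2-R^2)/2\big)=\int_{-\theta}^\theta\widehat\varphi(\alpha/\theta)S(\alpha)\,d\alpha.$$
Define $\Sigma_0$ in the same way, with the sum over $u$ replaced by an integral. By (4.7) and Theorem 11(b),
$$\Sigma-\Sigma_0\ll V\rho^{-2}\big(T^2/L+T^{-1/4}+T^{-1}\big)\ll V\rho^{-2}T^{-1/4}.$$

Polar coordinates on $K$ give, for a constant $\varsigma_d>0$,
$$
\begin{aligned}
\Sigma_0&=\varsigma_d\,\rho^d\theta\int_W\omega(v)\int_0^\infty\chi(s)s^{d/2-1}\varphi\big(\theta\rho^2(s-s_v)/2\big)\,ds\,dv\\
&=2\varsigma_d\,\rho^{d-2}\int_W\omega(v)\Big(s_v^{d/2-1}+O\big(1/(\theta\rho^2)\big)\Big)dv.
\end{aligned}
$$
The second equality holds because $\chi(s)\max(s,0)^{d/2-1}$ is Lipschitz. Since $\theta\rho^2\ge\rho/T\ge T^2$, (4.6) gives $\Sigma_0\gg V\rho^{-2}$ for large $T$.

We can therefore fix $T$, depending only on $n$ (and on $\varepsilon$ if $d=4$), so that $\Sigma>0$. Some $u=z-p$ with $z\in\mathbb Z^n$ then contributes a positive term. This $z$ satisfies
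$$\|(z-x)_W\|\le3L,\qquad\big|\,\|z-p\|^2-R^2\big|\le2A/\theta.\qquad∎$$

### 4.4. Application to (IS-QCQP)

**Theorem 12.** *Let $n\ge m+5$. For every $x\in\mathbb R^n$ there is $z\in\mathbb Z^n$ with $|f_k(z)-f_k(x)|\le C_n\kappa_k$ for all $k$. Hence Assumption 2 holds with $\delta_k=C_n\kappa_k$, and Theorems 5 and 6 apply.*

*If $n=m+4$, the first assertion holds with $C_{n,\varepsilon}(1+\|x-p\|)^\varepsilon$ in place of $C_n$.*

*Proof.* Apply Theorem 7 to $W_f$, and use (2.1) and Theorem 2. ∎

**Remark 2.** The same estimates bound lattice points in spherical bands. Take $p=0$ and $\rho=R\ge1$ with $R^2\in\mathbb Z$. Orthogonality and Theorems 8, 10 and 11(a) give, uniformly in $W$ and $y$,
$$\#\{z\in\mathbb Z^n:\|z\|=R,\ \|z_W-y\|\le1\}\ll R^d\int_{-1}^1\psi_R^{1/2}\,d\alpha\ll\begin{cases}R^{d-2},&d\ge5,\\R^{2+\varepsilon},&d=4.\end{cases}$$
This proves the bound expected by Huang and Zhang [12, (1.9)] for the intersection of up to $n-4$ transverse unit bands.

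## 5. SDP and SOCP relaxation gaps for (IS-QCQP)

The SDP and SOCP relaxations of [3] involve their lifted variables only through a scalar $s$ that replaces $\|x\|^2$. Both therefore have the value $v(0)$, where
$$v(\xi):=\inf\big\{a_0s+2b_0^Tx+c_0:\ s\ge\|x\|^2,\ \ a_ks+2b_k^Tx+c_k+\xi_k\le0,\ k=1,\dots,m\big\}.$$
Let $v_{\mathbb Z}$ be the value of (IS-QCQP).

**Theorem 13.** *Under Assumption 2,*
$$v(0)\le v_{\mathbb Z}\le v(\delta_1,\dots,\delta_m)+\delta_0.$$

*Proof.* The first inequality is clear. Let $(x,s)$ be feasible for the tightened relaxation, and choose $u$ with $\|u\|^2=s-\|x\|^2$. The vector $(a_ks+2b_k^Tx+c_k)_k$ is the midpoint of $f(x+u)$ and $f(x-u)$, so it lies in $f(\mathbb R^n)$. Assumption 2 then gives a feasible integer point whose objective value is larger by at most $\delta_0$. ∎

No tightening is needed for the integer version of the projection problem with hollows from [3, Section 6]:
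$$\text{Minimize}_{z\in\mathbb Z^n}\ \|z-p_0\|^2\quad\text{s.t.}\quad\|z-p_k\|\ge R_k,\ \ k=1,\dots,m.\tag{H}$$
The hollows may intersect.

**Theorem 14.** *For (H), Assumption 2 implies $v_{\mathbb Z}-v(0)\le\delta_0+\max_{k\ge1}\delta_k$. In particular, if $n\ge m+5$, then for all radii $R_k$,*
$$0\le v_{\mathbb Z}-v(0)\le2C_n\big(1+\max_k\|p_k-p_0\|\big).$$

*Proof.* Here $a_0=1$ and $a_k=-1$ for $k\ge1$. Increasing $s$ by $\max_{k\ge1}\delta_k$ makes any feasible point of the relaxation feasible for the tightened one. Apply Theorem 13. For the second claim, use Theorem 12 with $p=p_0$, $\kappa_0=1$ and $\kappa_k=1+2\|p_k-p_0\|$. ∎

## 6. The exact dimension threshold for rational data

In this section the error may depend arbitrarily on the $a_k$ and $b_k$. It remains independent of the point and of the $c_k$.

**Theorem 15.** *(a) If $n\ge m+3$ and all $a_k,b_k$ are rational, then Assumption 2 holds for some $\delta$. Thus $\Omega_{\mathbb Z}$ is almost convex, and the gap of (H) with fixed rational centres is bounded independently of the radii.*

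*(b) If $n\le m+2$, there are rational centres for which the set $\Omega_{\mathbb Z}$ of (H) is not almost convex and the gap is unbounded as the radii vary.*

### 6.1. The case $n\ge m+3$

The arithmetic input comes from a standard genus argument. We include it because it is needed for cosets of lattices.

**Theorem 16.** *Let $\Lambda\subset\mathbb Q^n$ be a lattice of rank $3$, and let $v_0\in\mathbb Q\Lambda$. The squared norms of the vectors of $X=\Lambda+v_0$ contain an infinite arithmetic progression.*

*Proof.* We may assume $v_0\ne0$. A subscript $\ell$ denotes completion at the prime $\ell$. Choose a positive multiple $M$ of $8$ such that $Mv_0\in\Lambda$ and $\Lambda_\ell$ is unimodular for $\ell\nmid M$.

Let $\mathcal G$ be the special orthogonal group of $\mathbb Q\Lambda$, and let $\mathbb A_f$ be the ring of finite adeles. The stabilizer $\mathcal U\subset\mathcal G(\mathbb A_f)$ of $\prod_\ell X_\ell$ is compact and open. We use two classical facts:

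- the set $\mathcal G(\mathbb Q)\backslash\mathcal G(\mathbb A_f)/\mathcal U$ is finite [6];
- $\mathcal G(\mathbb Q)$ is dense in $\prod_{\ell\mid M}\mathcal G(\mathbb Q_\ell)$ [14, §101].

They give finitely many double coset representatives $g^{(i)}$ with $g^{(i)}_\ell=1$ for $\ell\mid M$. Fix a positive integer $s\equiv1\pmod M$ such that $s\,g^{(i)}_\ell\Lambda_\ell\subset\Lambda_\ell$ for all $i$ and all $\ell\nmid M$.

Let $j\equiv1\pmod{M^2}$ be positive. Every $X_\ell$ represents $j\|v_0\|^2$. Indeed, if $\ell\mid M$, Hensel's lemma gives $j=\xi^2$ with $\xi\in1+M\mathbb Z_\ell$, and $\xi v_0\in X_\ell$. If $\ell\nmid M$, then $X_\ell=\Lambda_\ell$ is unimodular of rank $3$ with $\ell$ odd. It therefore splits off a hyperbolic plane and represents all of $\mathbb Z_\ell$.

By the Hasse–Minkowski theorem, $j\|v_0\|^2=\|v\|^2$ for some $v\in\mathbb Q\Lambda$. By Witt's theorem, there is $g\in\mathcal G(\mathbb A_f)$ with $v\in g_\ell X_\ell$ for all $\ell$. After applying an element of $\mathcal G(\mathbb Q)$ to $v$, we may take $g=g^{(i)}$. Then $sv\in X_\ell$ for every $\ell$, so $sv\in X$. Hence $X$ represents $s^2\|v_0\|^2j$ for every such $j$. ∎

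*Proof of Theorem 15(a).* The point $p$ is rational. Enlarge $W_f$ to a rational subspace $W$ of dimension $n-3$, and put $K=W^\perp$. By (2.1) and Theorem 2, it suffices to prove (4.1) with a constant depending on $W$ and $p$.

Let $\mu$ be the covering radius of $\mathbb Z^n\cap W$ in $W$. If $R\le\mu$, take a lattice point nearest to $x$. Otherwise choose $z'\in\mathbb Z^n\cap W$ within $\mu$ of $p_W+(1-\mu/R)(x-p)_W$. Then $\|z'-x_W\|\le2\mu$ and $\|z'-p_W\|\le R$.

By Theorem 16, there is $z''\in\mathbb Z^n\cap K$ such that $\|z''-p_K\|^2$ is within a constant of the nonnegative number $R^2-\|z'-p_W\|^2$. Take $z=z'+z''$. ∎

### 6.2. The case $n\le m+2$

*Proof of Theorem 15(b).* Put $r=\max(n-2,0)\le m$ and
$$f_0=\|x\|^2,\qquad f_k=-\|x\|^2-x_k\ \ (1\le k\le r),\qquad f_k=-\|x\|^2\ \ (r<k\le m).$$
Up to constants, these are the functions of an instance of (H) with rational centres.

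Fix an integer $C\ge1$ and let $B=3nC+4n^3C^2$. Choose distinct primes $\ell_i\equiv3\pmod4$ for $|i|\le B$. By the Chinese remainder theorem, there is an integer $N\ge1$ with
$$N+i\equiv\ell_i\pmod{\ell_i^2}\qquad(|i|\le B).$$
Let $Y\ge N+C$ be divisible by every $\ell_i^2$. Let $\bar x$ have its first $r$ coordinates equal to $Y$, the next equal to $\sqrt N$, and the remaining one, if any, equal to $0$. We claim that
$$\text{no }z\in\mathbb Z^n\text{ satisfies }f_k(z)\le f_k(\bar x)+C\text{ for all }k.\tag{6.1}$$

Suppose that $z=(Y+h_1,\dots,Y+h_r,u)$ does, where $u$ has at most two coordinates. Put $j=\|z\|^2-\|\bar x\|^2\in\mathbb Z$. Then $j\le C$ and $j+h_k\ge-C$, so $h_k\ge-2C$. If $r=0$, the function $f_1$ gives $j\ge-C$. Moreover,
$$0\le\|u\|^2=N+j-\sum_kh_k^2-2Y\sum_kh_k.$$
Since $Y\ge N+C$, this forces $\sum_kh_k\le0$. Consequently $|h_k|\le2nC$ and $|j|\le3nC$.

The integer $i=j-\sum_kh_k^2$ therefore satisfies $|i|\le B$, and $\|u\|^2\equiv\ell_i\pmod{\ell_i^2}$. This is impossible for a sum of two squares, which proves (6.1).

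Replacing the coordinate $\sqrt N$ of $\bar x$ by $0$ and by $N$ gives two lattice points, and $f(\bar x)$ lies on the segment between their images. So $f(\bar x)\in\operatorname{conv}f(\mathbb Z^n)$. As $C$ is arbitrary, (6.1) shows that $\Omega_{\mathbb Z}$ is not almost convex.

Finally, the constraints $f_k\le f_k(\bar x)$ for $k\ge1$ define an instance of (H) with $v(0)\le\|\bar x\|^2$ and $v_{\mathbb Z}>\|\bar x\|^2+C$. ∎

## 7. Conclusions

The hidden convexity of scalar QCQP problems survives integrality, up to an additive error independent of the right-hand sides, once the dimension is large enough. For rational data the exact requirement is $n\ge m+3$, so the hypothesis $n\ge m+2$ of [3] falls short by one dimension. For $n\ge m+5$ the error bound is uniform over all real data.

Three questions remain open here: boundedness for irrational data when $n\in\{m+3,m+4\}$, the growth of $C_n$, and the complexity of finding the lattice point of Theorem 7.
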